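# Bayesian Networks with Hidden Variables Are Universal Stratified Exponential Families

Claude

*Autonomous unpublished manuscript*

## Abstract

Geiger and Meek showed that a Bayesian network with hidden variables is a stratified exponential family. We determine which stratified sets arise locally in this way. Every compact semi-algebraic set that has pure dimension and is defined over the rationals is, up to a Euclidean factor and an analytic change of coordinates, an open piece of such a model. The network can be chosen to be Gaussian, or to have only binary variables, and its directed paths have at most two edges. Conversely, the closure of every multinomial or Gaussian model has pure dimension and is defined over the rationals. This gives an exact local classification of the closures of these models. We derive consequences for likelihood ratio tests and for BIC.

## 1 Introduction

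A Bayesian network with hidden variables defines a set of distributions over its observable variables. The large sample behavior of tests and model selection criteria depends on the shape of this set near the true distribution. Geiger and Meek (1998) proved that networks without hidden variables are curved exponential families (CEFs), and that networks with hidden variables are stratified exponential families (SEFs), because they correspond to semi-algebraic sets. The first result settles the local shape of a model. The second gives only an upper bound on how complicated the shape can be. In this paper we determine the shapes that occur.

Geiger, Heckerman, King, and Meek (2001) showed that some of these SEFs are not CEFs. Singularities and boundaries have since been described for particular classes, including one-factor analysis (Drton, 2009), binary latent trees (Zwiernik and Smith, 2011), and naive Bayes models with two classes (Allman, Rhodes, Sturmfels, and Zwiernik, 2015). Evans (2018) determined the equality constraints when the observable variables are discrete and the hidden state spaces are unrestricted. To our knowledge, no characterization has been given of the local shapes that are possible with specified hidden state spaces.

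We show that there are just two restrictions. The closure of a model has pure dimension, and it is semi-algebraic over the rationals. For every compact set $S$ with these two properties we construct a network whose model, in an open set of distributions, is $S\times\mathbb R^k$ in suitable analytic coordinates (Theorem 14). All variables can be binary, or all can be Gaussian. No parameter is fixed or tied to another, and in the binary case all conditional probabilities are strictly positive. The classification follows (Theorem 15).

Results of this kind go back to Mnëv (1988), and the comparison of singularities up to a smooth factor follows Vakil (2006). The closest statistical result we know is that of Boege (2021), who encodes arbitrary polynomial systems in lists of Gaussian independence and dependence statements. Shitov (2016) proves universality for the set of nonnegative factorizations of a fixed matrix, which is essentially a fiber of the parameterization of a latent class model. In these settings one can impose equations at will. In a Bayesian network every parameter is free and every joint moment is observed. We must therefore reproduce $S$ exactly even though all auxiliary parameters vary, and we must keep the additional moments from disclosing the hidden parameters.

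Section 2 gives definitions and the necessary conditions. Section 3 represents $S$, up to a Euclidean factor, by a rational map. Section 4 encodes a rational map in products of moments of hidden variables. Section 5 attaches observable variables that disclose those products and nothing else, and completes the classification. Section 6 examines model selection.

## 2 Models and Their Local Types

In this background section we fix the class of models, record the two restrictions, and say when two sets have the same local shape. For the basic facts about semi-algebraic sets, see Bochnak, Coste, and Roy (1998).

### 2.1 Networks with hidden variables

The parameters of a *multinomial network* are arbitrary strictly positive conditional probability tables. The network is *binary* if every variable, hidden or observable, has two states. The parameters of a *Gaussian network* are arbitrary intercepts and regression coefficients, and positive conditional variances. A network has *depth two* if its observable variables have no children and no directed path has more than two edges.

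The *model* $\mathcal M$ is the set of resulting distributions of the observable variables. It lies in a linear exponential family, namely all positive distributions or all non-singular Gaussians, and $\overline{\mathcal M}$ denotes its closure in that family. For a multinomial network, $\overline{\mathcal M}$ consists of the positive distributions obtained when zeros are allowed in the tables.

All diffeomorphisms in this paper are real analytic. Natural parameters are related by a diffeomorphism to joint probabilities, or to means and covariances, so we may use either system of coordinates.

### 2.2 Necessary conditions

A set is *$\mathbb Q$-semi-algebraic* if it is a finite Boolean combination of polynomial inequalities with rational coefficients. By the Tarski-Seidenberg theorem, this property is preserved by taking closures and by polynomial maps with rational coefficients. A set has *pure dimension* $d$ if it has dimension $d$ near each of its points. A semi-algebraic subset of smaller dimension is then nowhere dense in it.

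**Proposition 1** *Express a model in joint probabilities, or in means and covariances. Its Euclidean closure is $\mathbb Q$-semi-algebraic and has pure dimension.*

**Proof:** The model is the image of an open $\mathbb Q$-semi-algebraic set under a polynomial map with integer coefficients. This gives the first claim. Let $d$ be the maximal rank of the Jacobian. The model and its closure have dimension $d$, and the rank equals $d$ on a dense open set of parameters. Hence every neighborhood of a point of the closure contains a $d$-dimensional manifold that lies in the model. □

### 2.3 Local types

Two sets $A$ and $A'$ have the same *local type* at points $a\in A$ and $a'\in A'$ if, for some $k$ and $k'$, a diffeomorphism between neighborhoods of $(a,0,0)$ and $(a',0,0)$ matches these points and carries $A\times\mathbb R^k\times\{0\}$ to $A'\times\mathbb R^{k'}\times\{0\}$. The factors $\{0\}$ serve only to equalize the ambient dimensions.

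We also use a stronger notion. A model $\mathcal M$ *exhibits* a closed set $S\subseteq\mathbb R^m$ if there are an open subset $U$ of the ambient exponential family and a diffeomorphism from $U$ onto an open subset of $\mathbb R^m\times\mathbb R^k\times\mathbb R^l$ that maps $\mathcal M\cap U$ onto $S\times\mathbb R^k\times\{0\}$. Since $S$ is closed, this implies $\mathcal M\cap U=\overline{\mathcal M}\cap U$.

## 3 Semi-algebraic Sets and Rational Maps

In this section $S\subset\mathbb R^m$ is a nonempty compact $\mathbb Q$-semi-algebraic set of pure dimension $d$, and $c=m-d$. All polynomials, varieties, and rational maps are defined over $\mathbb Q$. The set $S$ need not have a rational parameterization; it may be a curve of high genus. We show that this obstacle disappears when we allow a Euclidean factor and a change of coordinates. For the related question of which sets are images of Nash maps, see Fernando (2018).

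For a rational map $f$, let $\Lambda(f)$ be the Euclidean closure of the set of its values at real points. This closure does not change if $f$ is restricted to a dense subset of its domain.

### 3.1 An implicit representation

**Lemma 2** *There are a polynomial map $g:\mathbb R^m\to\mathbb R^c$, a polynomial $J$, a polynomial matrix $B$ with $g'B=JI_c$, and nonempty finite sets of polynomials $\mathcal P_1,\dots,\mathcal P_s$ with the following property. Put*

$$\delta=J\prod_j\prod_{p\in\mathcal P_j}p,\qquad O=\bigcup_j\{x\mid p(x)>0\text{ for all }p\in\mathcal P_j\}.$$

*Then $S_0=\{x\in O\mid g(x)=0,\ \delta(x)\ne0\}$ is a dense subset of $S$.*

**Proof:** The set $S$ lies in a reduced variety $X$ of dimension $d$ defined over $\mathbb Q$. At a general point of each $d$-dimensional component, generators of the ideal of $X$ have Jacobian rank $c$. Let $g$ consist of $c$ general rational linear combinations of these generators, and let $G$ be a general rational $m\times c$ matrix. Then $J=\det(g'G)$ vanishes identically on none of these components. Put $B=G\operatorname{adj}(g'G)$. When $c=0$, take $g$ empty and $J=1$.

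Let $X_1,\dots,X_r$ be the $\mathbb Q$-irreducible components of $\{g=0\}$ on which $J$ does not vanish identically. Each has dimension $d$. Choose a polynomial $e_a$ that vanishes on every $X_b$ with $b\neq a$, but not identically on $X_a$. Membership in $S$ is determined by the signs of a finite set $\mathcal Q$ of polynomials, which we take to include $1$. Let $\mathcal Q_a$ consist of those that do not vanish identically on $X_a$.

Consider a point of $S\cap X_a$ at which every $q\in\mathcal Q_a$ has a nonzero sign $\sigma_q$, and form the set

$$\Big\{e_a^2\sigma_q\,q-\sum_{b\ne a}e_b^2\ \Big|\ q\in\mathcal Q_a\Big\}.$$

Let the $\mathcal P_j$ be the finitely many sets obtained in this way. A member of the displayed set equals $e_a^2\sigma_q q$ on $X_a$ and $-e_b^2$ on $X_b$ for $b\ne a$. Hence $\delta$ vanishes identically on none of $X_1,\dots,X_r$.

A point $x\in S_0$ lies in one of $X_1,\dots,X_r$. If it satisfies the inequalities formed from a point of $S\cap X_a$, then it must lie in $X_a$, and every member of $\mathcal Q$ has the same sign at the two points. Thus $x\in S$. Conversely, a point of $S\cap X_a$ belongs to $S_0$ unless $\delta$, $e_a$, or a member of $\mathcal Q_a$ vanishes there. The points of $S$ outside all the $X_a$ lie in $X\cap\{J=0\}$. So $S\setminus S_0$ has dimension less than $d$, and $S_0$ is dense in $S$. □

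### 3.2 A parametric representation

We now perturb the equations $g=0$ by multiples of $\delta J$. The substitution that undoes the perturbation is the one used in Tougeron's implicit function theorem (Tougeron, 1972).

**Lemma 3** *There are a rational map $f$, an open ball $W\supset S$, a number $\eta>0$, and a diffeomorphism $\Psi$ from $W\times(-\eta,\eta)^c\times(0,1)$ onto a bounded open set $V$ such that*

$$\Lambda(f)\cap V=\Psi\big(S\times(-\eta,\eta)^c\times(0,1)\big).$$

**Proof:** Introduce variables $z_{j,p}$ and define

$$\gamma(x,z)=\prod_j\sum_{p\in\mathcal P_j}\big(1-p(x)z_{j,p}^2\big)^2,\qquad f(x,z)=\Big(x,\ \frac{g(x)}{\delta(x)J(x)},\ \gamma(x,z)\Big).$$

If $x\notin O$, then $\gamma(x,z)\ge1$ for all $z$. If $x\in O$, then $\gamma(x,\cdot)$ has a zero and $\gamma(x,0)\ge1$, so it takes every value in $(0,1)$. Hence, for $0<\tau<1$, a point $(\tilde x,t,\tau)$ is a value of $f$ on $\{\delta\ne0\}$ if and only if

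$$\tilde x\in O,\qquad\delta(\tilde x)\ne0,\qquad g(\tilde x)=\delta(\tilde x)J(\tilde x)\,t.\tag{1}$$

Substitute $\tilde x=x+\delta(x)B(x)u$ with $u\in\mathbb R^c$. If $q$ is $J$ or a member of some $\mathcal P_j$, then $q$ divides $\delta$. Therefore $q(\tilde x)=q(x)E_q(x,u)$ for a polynomial $E_q$ with $E_q(x,0)=1$. Taylor expansion of $g$ now gives

$$g(\tilde x)-\delta(\tilde x)J(\tilde x)t=g(x)+\delta(x)J(x)\,\big[u+A(x,u)-E(x,u)\,t\big].\tag{2}$$

Here $E$ is a product of the $E_q$, and $A$ is a polynomial map all of whose terms have degree at least two in $u$.

Take any open ball $W\supset S$. By the implicit function theorem and compactness of $\overline W$, the bracket in (2) has an analytic zero $u(x,t)$, with $u(x,0)=0$, for $(x,t)$ near $\overline W\times\{0\}$. Choose $\eta$ so small that, for $t\in[-\eta,\eta]^c$ and $x\in\overline W$, all $E_q$ are positive and the derivative of $x\mapsto\tilde x$ is within $1/2$ of the identity. Since $W$ is convex, $\Psi(x,t,\tau)=(\tilde x,t,\tau)$ is a diffeomorphism onto a bounded open set $V$.

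By (2) and the positivity of the $E_q$, conditions (1) hold at $\Psi(x,t,\tau)$ exactly when $x\in S_0$. Taking closures in $V$ proves the lemma. □

### 3.3 A compact set of parameters

Some points of $\Lambda(f)$ are only limits of values of $f$. Because probabilities are bounded, we need a map that attains these points on a compact set. Call a variety *plain* if it is covered by Zariski open sets isomorphic to open subsets of affine space. We use two published results.

* Over a field of characteristic zero, a rational map $\mathbb P^n\dashrightarrow\mathbb P^r$ becomes a morphism after finitely many blowups along smooth centers (Hironaka, 1964).
* Over an infinite field, the blowup of a plain variety along a smooth subvariety is plain (Bodnár, Hauser, Schicho, and Villamayor, 2008, Theorem 4.4).

The second result goes back to Gromov (1989). Its charts come from general linear projections (see also Bogomolov and Böhning, 2014, Proposition 2.6). Such projections can be chosen rational, so charts defined over $\mathbb Q$ cover all complex points.

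**Lemma 4** *Let $f$ be a rational map and let $L\subseteq\Lambda(f)$ be compact and nonempty. There are a rational map $h$ and a compact set $K$ on which $h$ is regular such that $L\subseteq h(K)$ and $\Lambda(h)\subseteq\Lambda(f)$.*

**Proof:** Write $f=(F_1/F_0,\dots,F_r/F_0)$ with forms $F_i$ of a common degree on $\mathbb P^n$. By the two results above, $f$ extends to a morphism $Y\to\mathbb P^r$ on a plain projective variety $Y$ birational to $\mathbb P^n$. Since $Y(\mathbb R)$ is compact, the real preimage of $L$ is compact and maps onto $L$. Cover it by finitely many compact sets, each inside one chart.

Each chart gives a birational map from affine space to $\mathbb P^n$, which we represent by a polynomial map $\Phi_j:\mathbb R^n\to\mathbb R^{n+1}$. The polynomial $\delta_j=F_0\circ\Phi_j$ is nonzero. The map $f_j$ with components $f_{j,i}=(F_i\circ\Phi_j)/\delta_j$ is regular on a compact set $K_j$, and the sets $f_j(K_j)$ cover $L$.

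To merge these maps, take separate vectors of variables $u_j$ and scalars $\alpha_j$, and put

$$\Phi=\sum_j\alpha_j\frac{\Phi_j(u_j)}{\delta_j(u_j)},\qquad h_i=\frac{F_i(\Phi)}{F_0(\Phi)}.$$

Fix $j$. The vector $\Phi$ is proportional to $\Phi_j+\delta_jR$, where $R=\sum_{l\ne j}\alpha_l\Phi_l/(\alpha_j\delta_l)$. Moreover $F_i(\Phi_j+\delta_jR)=F_i(\Phi_j)+\delta_jE_i$, where $E_i$ is a polynomial in $(u_j,R)$ that vanishes at $R=0$. Therefore

$$h_i=\frac{f_{j,i}+E_i}{1+E_0}.$$

Fix points $u_l^0$ with $\delta_l(u_l^0)\ne0$. The last formula shows that $h$ is regular, and equals $f_j(u_j)$, when $\alpha$ is the $j$th unit vector, $u_j\in K_j$, and $u_l=u_l^0$ for $l\ne j$. Let $K$ be the union of these compact sets. Finally, $(F_i(\zeta)/F_0(\zeta))_i\in\Lambda(f)$ for every real $\zeta$ with $F_0(\zeta)\ne0$. Hence $\Lambda(h)\subseteq\Lambda(f)$. □

**Theorem 5** *There are a rational map $h$, a compact set $K$ on which $h$ is regular, and an open set $V$ such that $h(K)\cap V=\Lambda(h)\cap V$, and a diffeomorphism from $V$ onto an open set maps this intersection onto $S\times\mathbb R^{c+1}$. All points of $K$ and $h(K)$ can be assumed to have positive coordinates.*

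**Proof:** Apply Lemma 4 to the map of Lemma 3 with $L=\Lambda(f)\cap\overline V$. The sets $h(K)$, $\Lambda(h)$, and $\Lambda(f)$ then have the same intersection with $V$. Identify the open intervals in Lemma 3 with $\mathbb R$, and translate the source and target of $h$ by integer vectors. □

## 4 Reading Rational Functions from Moments

The observable variables constructed in Section 5 can disclose products and quotients of hidden moments. In this section we show that such expressions suffice to encode any rational function. We split a function into summands using new variables, in such a way that the ratios of the summands carry no information about the old variables. Related uses of new variables appear in the degree reduction of Bass, Connell, and Wright (1982) and in the randomizing polynomials of Ishai and Kushilevitz (2000).

### 4.1 Cores and readings

Call the integers $0,1,2,\dots$ *roots*. A *core* $C$ is a finite set of *nodes* $v$, each with a nonempty finite set $\mathrm{pa}(v)$ of roots. In the binary case, $v$ has a real *coefficient* $v_B$ for every nonempty $B\subseteq\mathrm{pa}(v)$. In the Gaussian case it has coefficients only for singletons, and all terms below with $|B|\geq2$ are omitted. Other $v_B$ are zero. We write $v_i$ for $v_{\{i\}}$ and $v_{ij}$ for $v_{\{i,j\}}$. In formulas, a root $j$ is treated as having $\mathrm{pa}(j)=\{j\}$ and a single coefficient equal to $1$.

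For a node $v$ and a node or root $w\ne v$, define the *pair moment* and, in the binary case, the *triple moment*

$$\langle v,w\rangle=\sum_Bv_Bw_B,\qquad\langle v,w,i\rangle=\sum_Bw_Bv_{B\cup\{i\}}\quad\big(i\in\mathrm{pa}(v)\setminus\mathrm{pa}(w)\big).$$

A *monomial* is a formal, possibly empty, product of pair moments with exponents $\pm1$. A *reading* is a monomial or, in the binary case, a monomial multiplied by one ratio

$$T(v,w,i)=\frac{\langle v,w,i\rangle}{\langle v,w\rangle\langle v,i\rangle}.$$

A reading is *nondegenerate* at a coefficient vector $\theta$ if every moment written in it is nonzero at $\theta$.

Throughout this section, $\Theta$ is a compact set of coefficient vectors of $C$, all of whose entries are nonzero. An *extension* $C'$ of $C$ is obtained by adding nodes. A *lift* on $\Theta\times Q$ is a continuous map $\sigma$ such that $\sigma(\theta,q)$ is a coefficient vector of $C'$ that extends $\theta$ and has no zero entry. A *box* is a product of compact intervals of positive length.

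A rational function $F$ of the coefficients of $C$ is *readable on $\Theta$* if there are an extension $C'$, a monomial $M$ and readings $\rho=(\rho_1,\dots,\rho_s)$ of $C'$, a box $Q\subset\mathbb R^s$, a rational function $D$ that is regular and nonzero on $Q$, and a lift $\sigma$ on $\Theta\times Q$ such that

1. $F=M\cdot D(\rho)$ as rational functions, and
2. $M$ and $\rho$ are nondegenerate at $\sigma(\theta,q)$, and $\rho(\sigma(\theta,q))=q$, for all $(\theta,q)\in\Theta\times Q$.

By the first condition, $M$ and $\rho$ determine $F$. By the second, a value of $\rho$ in $Q$ excludes no point of $\Theta$.

Nonzero constants, and pair moments with no zero on $\Theta$, are readable with $s=0$. Several readable functions can be given a common $\rho$, $Q$, and $\sigma$: use disjoint sets of new nodes, concatenate the readings, and multiply the boxes. In particular, products and quotients of readable functions are readable.

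### 4.2 Splitting

**Lemma 6** *Let $F$ be regular and nonzero on $\Theta$, and let $F=P_0+\dots+P_s$ on an extension of $C$. Suppose that, for some $0<\eta\le1/s$, there is a lift $\sigma$ on $\Theta\times(0,\eta)^s$ with*

$$P_k(\sigma(\theta,q))=q_kF(\theta)\qquad(1\le k\le s).\tag{3}$$

*If $P_0,\dots,P_s$ are readable on every compact subset of the image of $\sigma$, then $F$ is readable on $\Theta$.*

**Proof:** Fix a box $Q_0\subset(0,\eta)^s$. On $\sigma(\Theta\times Q_0)$, write $P_k=M_kD_k(\rho)$ with common readings $\rho$, box $Q_1$, and lift $\sigma'$. Add the readings $\rho'_k=M_k/M_0$. Then

$$F=M_0\Big(D_0(\rho)+\sum_{k\ge1}\rho'_kD_k(\rho)\Big).$$

At $\sigma'(\sigma(\theta,q),r)$ we have

$$\rho=r,\qquad\rho'_k=\frac{q_k}{1-\sum_jq_j}\cdot\frac{D_0(r)}{D_k(r)}.$$

These values do not depend on $\theta$. They define a homeomorphism from $Q_0\times Q_1$ onto a set with nonempty interior. Choose a box in that set, and compose the lift with the inverse homeomorphism. The factor multiplying $M_0$ is regular on this box, and it is nonzero because $F$ is. □

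Note that (3) makes every $P_k$, including $P_0$, nonzero on the image of $\sigma$. In each application we solve (3) for some of the new coefficients and set the others to $1$. Since $\Theta$ is compact, a continuous solution that is nonzero at $q=0$ stays nonzero for small $\eta$.

**Lemma 7** *Every coefficient $v_B$ is readable on $\Theta$.*

**Proof:** Since $v_i=\langle v,i\rangle$, only the binary case needs an argument.

First, $\langle v,w,i\rangle$ is readable whenever it and $\langle v,w\rangle$ have no zero on $\Theta$. Add a node $e$ with the single parent $0$, and use the reading $\rho=T(v,w,i)/\langle e,0\rangle$. Then $\langle v,w,i\rangle=\langle e,0\rangle\langle v,w\rangle\langle v,i\rangle\,\rho$, and $e_0=T(v,w,i)/q$ defines the required lift for $q\in[1,2]$. In particular, $v_{ij}=\langle v,j,i\rangle$ is readable.

For $|B|\ge3$ use induction on $|B|$, for all cores at once. Choose $i\in B$, put $A=B\setminus\{i\}$, and add a node $w$ with parents $A$. Then

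$$v_B=\frac{\langle v,w,i\rangle}{w_A}-\sum_{\emptyset\ne A'\subsetneq A}\frac{w_{A'}v_{A'\cup\{i\}}}{w_A}.$$

Take the first term as $P_0$. Equations (3) are solved by $w_A=1$ and $w_{A'}=-q_{A'}v_B/v_{A'\cup\{i\}}$. The terms of the sum are readable by induction. For small $q$, the moment $\langle v,w\rangle$ is close to $v_A\ne0$, so $P_0$ is readable too. Apply Lemma 6. □

### 4.3 Sums and products

For $i\ge1$, a *scalar of type $i$* is a ratio $u_0/u_i$, where $u$ is a node with parents $\{0,i\}$. To add a scalar means to add such a node. We assign it a value by setting $u_0$ to that value and the other coefficients to $1$.

**Lemma 8** *Let $a$ be a node with $0\notin\mathrm{pa}(a)$, let $I\subseteq\mathrm{pa}(a)$ be nonempty, and let $x_i$ be a scalar of type $i$ for each $i\in I$. If $F=\sum_{i\in I}a_ix_i$ has no zero on $\Theta$, then it is readable on $\Theta$.*

**Proof:** Write $x_i=u^i_0/u^i_i$, and add a node $b$ with parents $\{0\}\cup I$. Expanding the pair moments gives

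$$b_0F=-\langle b,a\rangle+\sum_{i\in I}\frac{a_i}{u^i_i}\langle b,u^i\rangle-\sum_{i\in I}\frac{a_i}{u^i_i}\,b_{0i}u^i_{0i}+\sum_{B\subseteq I,\ |B|\ge2}b_Ba_B.$$

Divide by $b_0$ and take the first term as $P_0$. Let $q_i$, $q_i'$, and $q_B$ be the fractions in (3) for the terms of the three sums, with $q_i'=0$ in the Gaussian case. A solution is

$$b_0=1,\qquad b_i=-x_i+\frac{(q_i+q_i')F}{a_i},\qquad b_{0i}=-\frac{q_i'Fu^i_i}{a_iu^i_{0i}},\qquad b_B=\frac{q_BF}{a_B}.$$

These values are nonzero for small positive $q$. Up to sign, each term is a product of coefficients, their inverses, and at most one pair moment. That moment is nonzero because the term is. The conclusion follows from Lemmas 6 and 7. □

**Lemma 9** *Let $F=x_1\cdots x_r-x_1'\cdots x_r'$, where all factors are scalars of type $1$, not necessarily distinct. If $F$ has no zero on $\Theta$, then it is readable on $\Theta$.*

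**Proof:** Add nodes $a^1,\dots,a^r$ with parents $\{1,2\}$ and scalars $y_1,\dots,y_r$ of type $2$. Put $y_{r+1}=y_1$ and $z_l=-a^l_1/a^l_2$. Define

$$t_0=x'_1\cdots x'_r,\qquad t_{2l-1}=t_{2l-2}\,\frac{x_lz_l}{y_l},\qquad t_{2l}=t_{2l-1}\,\frac{y_{l+1}}{x'_lz_l}.$$

Then $t_{2r}=x_1\cdots x_r$, so $F=\sum_{k=1}^{2r}(t_k-t_{k-1})$. Up to sign, each difference is a product of coefficients and their inverses with either $a^l_1x_l+a^l_2y_l$ or $a^l_1x'_l+a^l_2y_{l+1}$. By Lemmas 7 and 8, it is readable on compact sets where it has no zero.

Take the last difference as $P_0$. Equations (3) say that $t_k=t_0+(q_1+\dots+q_k)F$ for $k<2r$. These values are nonzero for small $q$. With $y_1=1$, they successively determine nonzero values of $z_1,y_2,z_2,\dots,y_r,z_r$. Apply Lemma 6. □

**Lemma 10** *Let $F$ be a homogeneous polynomial of degree $r\geq1$, with integer coefficients, in scalars of type $1$. If $F$ has no zero on $\Theta$, then it is readable on $\Theta$.*

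**Proof:** By repeating terms, write $F=\sum_{k=1}^s\epsilon_km_k$, where $\epsilon_k=\pm1$ and each $m_k$ is a product of $r$ scalars.

Suppose first that $r=1$. Add a node $a$ with parents $\{1,\dots,s+2\}$, a scalar $y_k$ of type $k+2$ for each $k$, and a scalar $y'_k$ of type $2$ whenever $\epsilon_k=-1$. According to the sign of $\epsilon_k$, use one of the identities

$$a_1m_k=(a_1m_k+a_{k+2}y_k)-a_{k+2}y_k,$$

$$-a_1m_k=-(a_1m_k+a_2y'_k)+(a_2y'_k+a_{k+2}y_k)-a_{k+2}y_k.$$

Sum over $k$ and divide by $a_1$. Take $P_0=-\sum_ka_{k+2}y_k/a_1$, and let each parenthesis give one further term. All terms are covered by Lemmas 7 and 8. Set the coefficients of $a$ to $1$. Equations (3) then determine the new scalars successively, and at $q=0$ they give the nonzero values $y'_k=-m_k$ and $y_k=-\epsilon_km_k$. Lemma 6 applies.

For general $r$, fix one of the given scalars $x$, and add scalars $y_1,\dots,y_s$ of type $1$. Then

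$$F=x^{r-1}\sum_k\epsilon_ky_k+\sum_k\epsilon_k\big(m_k-x^{r-1}y_k\big).$$

The first term is $P_0$ and is covered by the linear case. The others are covered by Lemma 9. Equations (3) are solved by $y_k=(m_k-\epsilon_kq_kF)/x^{r-1}$, and Lemma 6 applies again. □

**Theorem 11** *Let $h$ and $K$ be as in Theorem 5. There are a core, readings $(M_j)$ and $\rho$, a box $Q$, rational functions $D_j$ regular and nonzero on $Q$, and a compact set $\Theta'$ on which all these readings are nondegenerate, with the following properties.*

*(a) If the readings are nondegenerate at a real vector $\theta$ and $\rho(\theta)\in Q$, then $\big(M_j(\theta)D_j(\rho(\theta))\big)_j\in\Lambda(h)$.*

*(b) For every $(\xi,q)\in K\times Q$ there is $\theta\in\Theta'$ with $\rho(\theta)=q$ and $M_j(\theta)D_j(q)=h_j(\xi)$ for all $j$.*

**Proof:** Let $K\subset\mathbb R^n$. Start with scalars $x_0,\dots,x_n$ of type $1$, and let $\Theta$ consist of the assignments with $x_0=1$ and $(x_1,\dots,x_n)\in K$. Since $h_j$ is regular and positive on $K$, the function $h_j(x_1/x_0,\dots,x_n/x_0)$ is a quotient of two integer forms of the same positive degree, neither of which has a zero on $\Theta$. By Lemma 10,

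$$h_j(x_1/x_0,\dots,x_n/x_0)=M_jD_j(\rho)$$

with a common $\rho$, $Q$, and $\sigma$. Part (b) holds with $\Theta'=\sigma(\Theta\times Q)$. For (a), the right side is continuous at $\theta$, and $\theta$ is a limit of real points at which the left side is a value of $h$. □

## 5 Bayesian Networks with Prescribed Geometry

In this section we turn a list of readings into a network and then prove the classification. Fix a core $C$ and readings $R=(R_1,\dots,R_n)$ that are nondegenerate on a compact set $\Theta$. Binary variables take the values $\pm1$.

### 5.1 The network

The nodes of $C$ and their parent roots become hidden variables, with the given parent sets. Each node $v$ receives one additional hidden parent $v^*$. A further hidden variable $H$ has as parents all the roots and all the $v^*$. The roots, the nodes, and $H$ are called *ports*.

The observable variables $Y_k$ are indexed by the vertices of an auxiliary undirected graph $\Gamma$. Each vertex $k$ is labeled by a port $p(k)$, which is a parent of $Y_k$. All other parents of observable variables are *masks*. A mask is a hidden variable that has no parents and exactly two children, and these children are not adjacent in $\Gamma$. The masks are chosen in Section 5.2. The resulting network has depth two.

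To define $\Gamma$, associate with each monomial $M$ a sequence of ports $\omega(M)$ that begins and ends at $H$. It contains a block $(H,p,p',H)$ for each factor $\langle p,p'\rangle^{\pm1}$ of $M$. Insert steps $(H,H)$ so that the step $(p,p')$ has odd position when the exponent is $+1$ and even position otherwise, and so that the total number of steps is even and at least six.

The graph $\Gamma$ has a vertex $o$ labeled $H$. It is the union of the following pieces, which begin at $o$ and are otherwise disjoint.

1. A cycle of length five, all of whose labels are $H$.
2. For each port $p\ne H$, a cycle of length six labeled $(H,p,p,H,H,H,H)$.
3. For each reading $R_j=M$, a cycle labeled $\omega(M)$.
4. For each reading $R_j=M\,T(v,w,i)$, a path labeled $\omega(M)$, followed by one more edge to a vertex $k$ labeled $v$, together with a triangle $k,k',k''$ labeled $v,w,i$.

Call each edge $k'k''$ a *null edge*. The *closing clique* of a piece is its last edge in cases 1–3 and its triangle in case 4. Removing the null edges and the closing edges leaves a spanning tree of $\Gamma$. Note that $\Gamma$ has no cycle of length four.

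Now consider arbitrary parameters of the network. Let $X_p$ be port $p$ standardized to mean zero and variance one, with either choice of sign. Put $c_{pp'}=E[X_pX_{p'}]$ and $\kappa_p=c_{Hp}$. Define a coefficient vector $\hat\theta$ of $C$ by

$$v_B=E\Big[X_v\prod_{i\in B}X_i\Big].$$

Products of independent standardized binary variables form an orthonormal basis, and in the Gaussian case conditional means are linear. The nodes of $C$ are independent given their parents, and no two of them share a parent $v^*$. It follows that the pair and triple moments at $\hat\theta$ are

$$\langle v,w\rangle=c_{vw},\qquad\langle v,w,i\rangle=E[X_vX_wX_i].$$

Averaging over the masks gives $E[Y_k\mid\text{ports}]=\mu_k+\lambda_kX_{p(k)}$. We call $\lambda_k$ the *gain* of $Y_k$. Let $s_A$ be the joint cumulant of $(Y_k)_{k\in A}$; for $|A|=2,3$ this is the central moment. The members of a clique of $\Gamma$ share no mask, so they are independent given the ports. Hence, for every edge or triangle $A$,

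$$s_A=\prod_{k\in A}\lambda_k\cdot E\Big[\prod_{k\in A}X_{p(k)}\Big].\tag{4}$$

In particular $s_A=0$ on a null edge, because $w$ and $i$ are independent.

For each piece, let $\Pi$ be the product of the covariances along its cycle or path, with exponents $+1,-1,+1,\dots$. In case 4, multiply this product by $s_{kk'k''}/(s_{kk'}s_{kk''})$. Let $\kappa(M)$ be the result of replacing each $\langle p,p'\rangle$ in $M$ by $\kappa_p\kappa_{p'}$. If the cumulants involved are nonzero, substitution of (4) gives, in the four cases respectively,

$$\Pi=\lambda_o^2,\qquad\Pi=\kappa_p^2,\qquad\Pi=\frac{R_j(\hat\theta)}{\kappa(M)},\qquad\Pi=\lambda_o\kappa_v\,\frac{R_j(\hat\theta)}{\kappa(M)}.\tag{5}$$

### 5.2 Masks

The *free moments* are the means, the variances, and the covariances of nonadjacent pairs in the Gaussian case. In the binary case they are the means and the cumulants $s_A$ for which $A$ is not a clique. Together with the cumulants of the edges and triangles, they form a system of coordinates on the ambient exponential family.

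We show that the free moments can be set without regard to the ports. The binary construction uses products of hidden signs along a tree. Constructions of this kind are used by Evans (2018).

**Lemma 12** *The masks can be chosen so that the following holds. Let the distribution of the ports and numbers $\lambda_k$ range over a compact set on which every $\lambda_k$ is nonzero and $c_{p(k)p(l)}\ne0$ for every non-null edge $kl$. Then there are $t>0$ and a box $Z$ such that, at each point of this compact set, every vector in $Z$ is attained as the vector of free moments, with gains $t\lambda_k$.*

**Proof:** In the Gaussian case take $t=1$, and give each nonadjacent pair a standard normal mask with regression coefficients $1$ and $\beta$. The choice of $\beta$ sets the covariance of that pair to any value in $[0,1]$. The required coefficients are bounded. Hence the conditional variances can be chosen to give any variances in a fixed interval of sufficiently large numbers. The intercepts set the means.

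In the binary case, let $A$ be a set of vertices that is not a clique. Say that $A$ is of the *first kind* if it is connected in the complement of $\Gamma$, and then put $N_A=A$.

Otherwise $A$ is of the *second kind*. It then splits into two nonempty parts with all edges between them present in $\Gamma$. As there is no four-cycle, one part is a single vertex $k$, the *center*, and the other part $N_A$ induces a graph of maximum degree at most one. Since $A$ is not a clique, $N_A$ is neither a vertex nor an edge. So $N_A$ is connected in the complement of $\Gamma$. The absence of four-cycles also makes $k$ the only vertex adjacent to all of $N_A$. Finally, $k$ has two nonadjacent neighbors, so it is not an endpoint of a null edge.

For each $A$, choose a vertex $l_A\in N_A$ and a spanning tree of $N_A$ in the complement of $\Gamma$. Give each edge $e$ of this tree its own mask $U_{A,e}$, uniform on $\pm1$. Let $b_A=\beta_A$ for the first kind and $b_A=\beta_AX_{p(l_A)}$ for the second, where the numbers $\beta_A$ are to be determined. Put $b_{A,k}=b_A$ if $k=l_A$, and $b_{A,k}=1$ otherwise. Define the following function of the parents of $Y_k$:

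$$m_k=\mu_k+\lambda_kX_{p(k)}+\sum_{A:\,k\in N_A}b_{A,k}\prod_{e\ni k}U_{A,e}.$$

We compute with commuting indeterminates $\zeta_k$ satisfying $\zeta_k^2=0$, and write $\zeta^A=\prod_{k\in A}\zeta_k$. A nonempty product of the mask terms belonging to $A$ averages to zero unless it uses every vertex of $N_A$, because otherwise some mask occurs exactly once. Therefore

$$E\prod_k(1+\zeta_km_k)=E\exp\Big(\sum_k(\mu_k+\lambda_kX_{p(k)})\zeta_k+\sum_Ab_A\zeta^{N_A}\Big).\tag{6}$$

Let $\hat s_A$ be the coefficient of $\zeta^A$ in the logarithm of (6). It is a sum over the ways of partitioning $A$ into singletons and sets $N_{A'}$. Each summand is the joint cumulant of the corresponding coefficients in the exponent. A joint cumulant of order at least two vanishes if one argument is constant. Thus $\mu_k$ occurs only in $\hat s_{\{k\}}=\mu_k$, and for $A$ of the first kind, $\beta_A$ occurs only in $\hat s_A$, with coefficient one.

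Now let $A$ and $A'$ be of the second kind, with $N_{A'}\subseteq A$. We have $N_{A'}\ne A$, since $A$ is disconnected in the complement. If $|N_{A'}|=|A|-1$, the remaining vertex of $A$ must be adjacent to all of $N_{A'}$. It is then the center of $A'$, and $A'=A$. In every other case $|A'|<|A|$. Consequently, if $k$ is the center of $A$,

$$\hat s_A=\beta_A\,\lambda_k\,c_{p(k)p(l_A)}+r_A,$$

where $r_A$ is a polynomial in the gains, the moments of the ports, and the $\beta_{A'}$ of the second kind with $|A'|<|A|$. The coefficient of $\beta_A$ is nonzero.

We can therefore give the $\hat s_A$, for singletons and non-cliques, arbitrary values in $[0,1]$. Solve first for the $\beta_A$ of the second kind in order of size, and then for the remaining constants. The solutions are continuous on a compact set, so there is $t>0$ with $|tm_k|<1$ throughout. Setting $E[Y_k\mid\text{parents}]=tm_k$ defines strictly positive tables. The gains are $t\lambda_k$, and $s_A=t^{|A|}\hat s_A$. Take $Z=\prod_A[0,t^{|A|}]$. □

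### 5.3 Coordinates for the model

**Theorem 13** *Let $\Theta^*$ be the set of all real coefficient vectors at which $R$ is nondegenerate. For the network constructed above, there are an open set $U$ of distributions and a diffeomorphism $\chi$ from $U$ onto an open subset of $\mathbb R^n\times\mathbb R^k\times\mathbb R^l$ such that*

$$R(\Theta)\times\mathbb R^k\times\{0\}\ \subseteq\ \chi(\mathcal M\cap U)\ \subseteq\ R(\Theta^*)\times\mathbb R^k\times\{0\}.$$

**Proof:** We first realize a scaled copy of $\Theta$. Let the roots and the $v^*$ be uniform on $\pm1$, or standard normal. For $\theta\in\Theta$ with entries $v_B$, give node $v$ the conditional mean

$$\varepsilon\Big(\sum_Bv_B\prod_{i\in B}X_i+X_{v^*}\Big).$$

Fix $\varepsilon>0$ so small that, for all $\theta\in\Theta$, this defines positive tables in the binary case and leaves room for a positive conditional variance making the total variance one in the Gaussian case. The nodes are then standardized, and $\hat\theta=\varepsilon\theta$.

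In the same way, give $H$ the conditional mean $\sum_i\kappa_iX_i+\sum_v\alpha_vX_{v^*}$. Then $\kappa_v=\varepsilon(\sum_iv_i\kappa_i+\alpha_v)$. Solving for $\alpha_v$ shows that all sufficiently small vectors $(\kappa_p)_{p\neq H}$ are attained, uniformly in $\theta$. Fix a box of such vectors with positive entries.

Next we define the coordinates. Let $U_0$ be the open set of distributions for which the covariances on the spanning tree are positive, the cumulants of the closing cliques are nonzero, and $\Pi>0$ for the pieces in cases 1 and 2. The cumulant of a closing clique occurs only in its own product $\Pi$, with exponent $\pm1$. So we may replace it by $\Pi$ as a coordinate on $U_0$.

Denote the positive square roots of the products in cases 1 and 2 by $\lambda_o$ and $\kappa_p$. Each reading is homogeneous in the coefficients, say of degree $e_j$. Replace the products in cases 3 and 4, respectively, by

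$$y_j=\varepsilon^{-e_j}\,\Pi\,\kappa(M),\qquad y_j=\varepsilon^{-e_j}\,\frac{\Pi\,\kappa(M)}{\lambda_o\kappa_v}.$$

Let $z$ list $\lambda_o$, the $\kappa_p$, the covariances on the spanning tree, and the free moments. Let $\nu$ list the covariances on the null edges. Then $(y,z,\nu)$ is a diffeomorphism from $U_0$ onto an open set.

Take any distribution in $\mathcal M\cap U_0$ and any parameters that produce it. Choose the sign of $X_H$ so that the gain of $Y_o$ is positive. Then choose the signs of the other ports so that their covariances with $X_H$ are positive. By (5), this gain and these covariances equal the coordinates bearing the same names. By (4), $R$ is nondegenerate at $\hat\theta$ and $\nu=0$. By (5), $y=R(\hat\theta/\varepsilon)$. This gives the second inclusion.

For the first inclusion, use the ports constructed at the start of the proof. Prescribe $\lambda_o\in[1,2]$, and prescribe $\lambda_k\lambda_lc_{p(k)p(l)}\in[1,2]$ on each edge of the spanning tree. This determines nonzero numbers $\lambda_k$ continuously, so Lemma 12 applies. For every $\theta\in\Theta$ we obtain distributions in $\mathcal M\cap U_0$ with $y=R(\theta)$. Their $z$ coordinates fill a box that does not depend on $\theta$: the gain of $Y_o$ ranges over $[t,2t]$, the tree covariances over $[t^2,2t^2]$, the $\kappa_p$ over their box, and the free moments over $Z$.

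Let $U$ be the part of $U_0$ where $z$ lies in the interior of this box, and identify that interior with $\mathbb R^k$. □

### 5.4 The classification

**Theorem 14** *Every nonempty compact $\mathbb Q$-semi-algebraic set of pure dimension is exhibited by the model of a binary network of depth two, and by the model of a Gaussian network of depth two.*

**Proof:** Let $S$ be the set. Take $h$, $K$, and $V$ from Theorem 5, and take $R=((M_j),\rho)$ and $\Theta'$ from Theorem 11. Apply Theorem 13, and write the first block of coordinates as $((y_j),q)$. Restrict $q$ to the interior of $Q$, and replace each $y_j$ by $y_jD_j(q)$. This is a diffeomorphism because $D_j$ has no zero on $Q$. Now restrict the vector $(y_jD_j(q))_j$ to $V$.

By parts (b) and (a) of Theorem 11, the model in this open set contains the first of the following sets and is contained in the second:

$$(h(K)\cap V)\times\operatorname{int}Q\times\mathbb R^k\times\{0\},\qquad(\Lambda(h)\cap V)\times\operatorname{int}Q\times\mathbb R^k\times\{0\}.$$

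By Theorem 5 these sets are equal, and a diffeomorphism defined on $V$ takes their first factor to $S\times\mathbb R^{c+1}$. Identifying $\operatorname{int}Q$ with a Euclidean space completes the proof. □

**Theorem 15** *The following classes of sets have exactly the same local types:*

1. *closed $\mathbb Q$-semi-algebraic sets of pure dimension;*
2. *closures of models of multinomial networks with hidden variables;*
3. *closures of models of Gaussian networks with hidden variables.*

*Every such type occurs in a binary network of depth two and in a Gaussian network of depth two, at a distribution near which the model equals its closure.*

**Proof:** Proposition 1 shows that the types in classes 2 and 3 belong to class 1. Conversely, let $a$ be any point of a set $A$ in class 1. Choose an open ball that contains $a$ and has rational center and radius. The closure of its intersection with $A$ is compact, $\mathbb Q$-semi-algebraic, and of pure dimension, and it agrees with $A$ near $a$. Apply Theorem 14 to this set. □

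For example, every cusp $x^a=y^b$ occurs, and so does the cone over every finite simplicial complex whose facets have equal dimension. The surface $x^2-y^2z^2+z^3=0$, which Geiger and Meek use to illustrate stratification, also occurs at each of its points in a binary network.

## 6 Asymptotic Model Selection

In this section we draw two consequences of Theorem 14 for large sample inference and indicate what remains open.

### 6.1 Likelihood ratio tests

When a semi-algebraic model is tested against the ambient exponential family, the likelihood ratio statistic converges to the squared distance, in the Fisher metric, from a Gaussian vector to the tangent cone of the model (Drton, 2009).

Let $A\neq\{0\}$ be any nonempty closed $\mathbb Q$-semi-algebraic cone. Let $S$ be the union of the closed balls with center $x$ and radius $|x|^2/2$, over $x\in A$ with $|x|\le1$. This set is compact and $\mathbb Q$-semi-algebraic, it is the closure of its interior, and its tangent cone at the origin is $A$. By Theorem 14, some binary network has a tangent cone linearly equivalent to $A\times\mathbb R^k\times\{0\}$. Thus the cones that govern these tests need not even have pure dimension.

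### 6.2 BIC among SEFs

Haughton (1988) justified BIC for CEFs when the prior density on the model is locally bounded and bounded away from zero. Geiger and Meek asked whether BIC remains valid for SEFs. For priors on the network parameters, Rusakov and Geiger (2005) showed that the coefficient of $\log N$ can be smaller than half the dimension. Watanabe (2009) gives the general theory and shows that Jeffreys' prior, in contrast, gives a coefficient at least that large.

Call a prior *regular at $\eta_0$* if, near $\eta_0$, it has a density with respect to the surface measure of the model that is bounded and bounded away from zero. This is the direct analogue of Haughton's condition. Under it, the error in the BIC coefficient can be any nonnegative rational number.

**Corollary 16** *For every rational $r\ge0$ there are a binary network of depth two, whose model has some dimension $d$, and a distribution $\eta_0$ in the model with the following property. For every prior that is regular at $\eta_0$, and for $N$ independent observations from $\eta_0$,*

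$$\log P(\text{Data}\mid\text{Model})=\sup_{\eta\in\mathcal M}\ell_N(\eta)-\Big(\frac d2+r\Big)\log N+O_p(1),$$

*where $\ell_N$ is the log-likelihood.*

**Proof:** Apply Theorem 14 to $S=\{(x,y)\mid0\le x\le1,\ 0\le y\le x^{1+2r}\}$, and let $\eta_0$ correspond to the origin. By Proposition 1, $d=2+k$. The prior mass of a small ball of radius $s$ about $\eta_0$ lies between two positive multiples of $s^{d+2r}$.

In natural parameters,

$$\ell_N(\eta)-\ell_N(\eta_0)=\sqrt N\,Z_N\cdot(\eta-\eta_0)-N\Delta(\eta),$$

where $Z_N=O_p(1)$ and $\Delta$ is the Kullback-Leibler divergence from $\eta_0$. Put $s=|\eta-\eta_0|$. The function $\Delta$ is convex and has a nondegenerate minimum at $\eta_0$. Hence $\Delta\ge a\min(s^2,s)$ everywhere for some $a>0$, and $\Delta=O(s^2)$ near $\eta_0$.

With probability tending to one, $|Z_N|\le a\sqrt N/2$. The log-likelihood difference is then at most $|Z_N|^2/(2a)-aNs^2/2$ for $s\le1$, and at most $-aN/2$ for $s>1$. So its supremum is $O_p(1)$. Summing over shells of width $N^{-1/2}$ bounds the prior integral of its exponential by $e^{O_p(1)}N^{-d/2-r}$. Integrating over $s\le N^{-1/2}$ gives a lower bound of the same form. □

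### 6.3 Open questions

Theorem 15 classifies closures of models. It does not describe which points of a closure can be missing when the parameters are required to be strictly positive. Our networks are also large, and we have not bounded the number of parents of a variable. It would be useful to know whether the classification persists with a bounded number of parents, or with a single hidden layer.
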